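# Sliding the Context Window Can Undo In-Context Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Decision-Pretrained Transformer (DPT) of Lee et al. implements posterior sampling as long as its history fits in its context. We ask what happens afterwards, when it keeps running on its last $n$ episodes. We find that it can solve its task and then gradually abandon the solution, even though the task never changes, the prior is correct, and pretraining is exact. We also determine how long the window must be to prevent this for every prior. With $A$ arms, the worst-case regret per round over polynomially long deployments is $\widetilde\Theta(\min\{1,A^{3/2}/\sqrt n\})$ once $A\gtrsim\log n$. In tabular MDPs, the window must be exponential in the number of states, and this is enough. In linear bandits of a fixed dimension, no window length is enough. By comparison, erasing the context whenever it fills up needs only a polynomial window in all three settings.

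## 1 Introduction

Lee et al. [1] pretrain a transformer to predict an optimal action from a dataset of interactions. They prove that an exactly trained, history-conditioned model performs posterior sampling (PS), and so inherits its Bayesian regret guarantees. Part of the appeal is that the prior is learned, so it can contain structure that nobody has specified or inspected.

Those guarantees assume that the model sees its entire history, but deployments outlast contexts. The Dark Room model of [1], for example, holds one episode and is evaluated over forty. The usual response is to discard the oldest data. In a stationary task this looks harmless, since the model always has $n$ valid episodes and performs exact inference on them.

We ask whether DPT does as well with its *last* $n$ episodes as it did with its *first* $n$. It does not, and our findings quantify the difference.

- **DPT can find an optimal decision and then lose it.** We construct priors under which DPT, with high probability, acts optimally for almost all of its first window and later suffers constant regret per round. The cause is survivorship bias. Successful actions are repeated and stay in the window, while the failures needed to interpret them are evicted.
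- **The required window is cubic in the number of arms.** We prove upper and lower bounds that match up to a factor $\sqrt{\log n}$.
- **Structure makes the problem worse.** The requirement is exponential in tabular MDPs and infinite in linear bandits.
- **Erasing the context can be far better than sliding it.** Erasing it every $n$ rounds restarts exact PS, so the usual bounds apply [2–4].

The table gives the window needed for regret $\varepsilon$ per round under every prior, over $n^2$ rounds.

| Tasks | Erasing (known) | Sliding (this paper) |
|---|---|---|
| $A$ arms, $A\gtrsim\log n$ | $\widetilde O(A/\varepsilon^2)$ | $\widetilde\Theta(A^3/\varepsilon^2)$ |
| MDP with $S$ states and two actions | $\widetilde O(\mathrm{poly}(S)/\varepsilon^2)$ | $e^{\Theta(S)}$ for small constant $\varepsilon$ |
| Linear bandit of dimension $d$ | $\widetilde O(\mathrm{poly}(d)/\varepsilon^2)$ | infinite for some constants $d,\varepsilon$ |

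## 2 Related Work

**In-context reinforcement learning.** The regret analyses in [1, 5] cover histories that fit in the context. Recurrent memories have been proposed to retain information that a window discards [6], and trained models have been found to deviate from exact PS [7]. The failure studied here occurs in the exact model, with a window far longer than is needed to solve the task.

**Sliding-window bandits.** Windows are a standard tool for nonstationary rewards [8, 9]. The closest positive result is by Fiandri, Metelli and Trovò [10]. For Thompson sampling with independent Beta or Gaussian posteriors, their bounds give $O(K\log n/(n\Delta^2))$ plays of each suboptimal arm over $K$ rounds of a stationary problem with minimum gap $\Delta$. DPT calls for a theory covering arbitrary priors, where we show that the behavior is very different.

**Bounded and selective memory.** The closest negative result is by Schneider and Vodrahalli [11], following Zapechelnyuk [12]. They show that windowed mean-based learners have constant regret per round, whereas periodic restarts succeed. Their examples use full information and adversarially changing rewards. Ours use a fixed stochastic task drawn from the learner's own prior. Fudenberg, Lanzani and Strack [13, 14] study the equilibria of agents who treat remembered experiences as the complete record. DPT makes the same inferential error, and we give its finite-time worst-case cost.

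## 3 In-Context Learning Model

**Basic decision models.** In round $k$ the learner makes a *decision* $a_k$ from a finite set. A decision is an arm in a bandit, or a deterministic policy for one episode in an MDP. The task $\tau$ returns an observation $y_k\sim p_\tau(\cdot\mid a_k)$, which includes a total reward with mean $\mu_\tau(a_k)$. For $\tau$ drawn from a prior $\mathcal T$, define
$$\Delta(a)=\max_{a'}\mu_\tau(a')-\mu_\tau(a),\qquad \mathrm{Reg}(K)=\mathbb E\sum_{k\le K}\Delta(a_k).$$
A problem is *Gaussian* if each one-step reward has mean in $[0,1]$ and independent $\mathcal N(0,1)$ noise. The letters $c,C$ denote positive absolute constants.

**Pretraining.** Each task has a label distribution $\pi^\star_\tau$ supported on its optimal decisions. We adopt the idealization of [1, Section 6]. The model fits the pretraining distribution exactly and, in MDPs, conditions on the current trajectory. Its pretraining datasets have full support and are *compliant*: given the preceding data, their actions carry no information about the task. By Theorem 1 of [1], the model then acts on any context as if it sampled a task from the posterior and played that task's label. Randomized labels are covered by splitting a task into one copy per label.

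**Testing.** The test task is drawn from the pretraining prior. The context in round $k$ holds the rounds $W_k=\{\max(1,k-n),\dots,k-1\}$. Thus *sliding DPT* is the process
$$\Pi_k(d\sigma)\propto\mathcal T(d\sigma)\prod_{i\in W_k}p_\sigma(y_i\mid a_i),\qquad \sigma_k\sim\Pi_k,\qquad a_k\sim\pi^\star_{\sigma_k}. \tag{1}$$
All our results are statements about (1).

**Source of distribution mismatch.** For $k\le n$, this is ordinary PS, and $\sigma_k$ has law $\mathcal T$. Later windows need not be compliant, because their actions depend on the task through observations that have been evicted.

## 4 Forgetting in Bandits

Call $(n,K)$ *admissible* if $n$ exceeds a sufficiently large absolute constant and $n^2\le K\le e^{\sqrt n}$.

**Definition 4.1 (Collapse).** Sliding DPT *collapses by* $\varepsilon$ if, with probability at least $1-1/n$ over the task and the run:

1. its decision is optimal in every round $k$ with $n/10^5<k\le n$; and
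2. among any $n$ consecutive rounds in $(2n^{3/2},K]$, at least 98% have $\Delta(a_k)\ge\varepsilon$.

For admissible $(n,K)$, collapse implies $\mathrm{Reg}(K)/K\ge\varepsilon/2$.

**The price of sliding is a factor of $A$.** Restarted PS has regret $\widetilde O(\sqrt{A/n})$ per round [3]. Sliding DPT has the following rate.

**Theorem 1 (Multi-armed bandits).**

*(a) For every prior on $A$-armed bandits with 1-subgaussian rewards and means in $[0,1]$, and all $K\ge n\ge2$,*
$$\frac{\mathrm{Reg}(K)}{K}\le CA\sqrt{\frac{A\log n+\log K}{n}}.$$

*(b) For admissible $(n,K)$ and $A\ge C\log K$, there is a prior on Gaussian $A$-armed bandits under which sliding DPT collapses by $c\min\{1,A^{3/2}/\sqrt n\}$.*

**Low dimension gives no protection.** A central finding of [1] is that DPT exploits latent linear structure. With a sliding window, such structure no longer guarantees vanishing regret.

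**Theorem 2 (Linear bandits).** *For admissible $(n,K)$, there is a prior on Gaussian linear bandits $\mu_\tau(a)=\langle\theta_\tau,\phi(a)\rangle$ under which sliding DPT collapses by $1/5$. The dimension is at most $C\log K/\log n$, there are at most $n^2$ arms, $\|\phi(a)\|_2\le\sqrt6$, and $\|\theta_\tau\|_\infty\le1$.*

For $K=n^2$, a single dimension defeats every sufficiently large window length.

## 5 Forgetting in Markov Decision Processes

With its full history, DPT has regret $\widetilde O(H^{3/2}S\sqrt{AK})$ in MDPs with $S$ states, $A$ actions and horizon $H$ [1]. No polynomial window preserves a guarantee of this kind.

**Theorem 3 (Finite MDPs).**

*(a) For every prior on Gaussian MDPs and all $K\ge n\ge2$,*
$$\frac{\mathrm{Reg}(K)}{K}\le CHA^S\sqrt{\frac{A^S\log n+\log K}{n}}.$$

*(b) For admissible $(n,K)$, there is a prior on Gaussian MDPs under which sliding DPT collapses by $1/12$. These MDPs have two actions, known deterministic transitions, $S\le C\log K$ and $H\le C\log n$.*

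Take two actions, $K=n^2$ and $H\le S$, as in the layered MDPs of [1]. For small constant regret per episode, a window of length $e^{cS}$ can fail, while one of length $e^{O(S)}$ always succeeds.

## 6 Theory

The three theorems follow from one upper bound and one construction. Proofs are in Appendix A.

### 6.1 How far can DPT drift?

**Proposition 6.1.** *Suppose there are $P$ decisions, and total rewards are 1-subgaussian with means in $[0,1]$. For every prior and all $K\ge n\ge2$,*
$$\mathrm{Reg}(K)/K\le CP\sqrt{(P\log n+\log K)/n}.$$

Evicted data affect the posterior only by choosing how often each decision appears in the window. This choice carries $O(P\log n)$ bits, which can conceal a drop in value of about $\sqrt{P\log n/n}$. With $P$ decisions, there is room for at most $P$ such drops.

### 6.2 Ladder priors

The following construction realizes this drift.

**Secrets.** Fix a finite alphabet $\Sigma$, a number $\gamma\in(0,\frac12]$, and a penalty $g:\Sigma^2\to[0,\frac12]$ satisfying
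$$g(s,s)=0,\qquad |g(s,s')-g(s,s'')|\ge\gamma\quad\text{for all $s$ and all }s'\ne s''.$$
Let $\mathcal X\subseteq\Sigma^r$ consist of $M$ words, any two of which differ in at least $r/4$ positions. Put
$$G=\log M,\qquad \delta=\sqrt{G/(2000n)}.$$
A *tag* is a triple $(\ell,j,s)\in\{1,2\}\times[r]\times\Sigma$, read as a guess that letter $j$ of secret $\ell$ is $s$. For $z\in\mathcal X$, set $g_{\ell,z}(\kappa)=g(s,z_j)$ if $\kappa=(\ell,j,s)$. Set $g_{\ell,z}(\kappa)=0$ if $\kappa$ concerns the other secret or is the empty tag $\emptyset$.

**Decisions.** A decision is a pair $(\lambda,\kappa)$ with *level* $\lambda\in\{0,\dots,J\}$. There are two variants.

- The *product variant* has every pair of a level and a nonempty tag. Here we set $q=1$.
- The *sum variant* has only the pairs $(\lambda,\emptyset)$ and $(0,\kappa)$. It has a parameter $q\le1/250$ with $qJ^2\le1/24$.

**Tasks.** The observation in task $\sigma$ is the vector $m_\sigma(a)$ of mean one-step rewards plus standard Gaussian noise. There are *typical tasks* $R_x$, for $x=(x_1,x_2)\in\mathcal X^2$. There are also *decoys* $D_{v,\ell,z}$, for a *center* $v\in\{0,\dots,J\}$, $\ell\in\{1,2\}$ and $z\in\mathcal X$. For a fixed standard basis vector $\mathbf e$,
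$$m_{R_x}(\lambda,\kappa)=f(\lambda)-\big(g_{1,x_1}(\kappa)+g_{2,x_2}(\kappa)\big)\mathbf e,\qquad m_{D_{v,\ell,z}}(\lambda,\kappa)=f_v(\lambda)-g_{\ell,z}(\kappa)\,\mathbf e.$$
For some $b$ and $\delta'>0$, the coordinates of $f(\lambda)$ must sum to $b-\delta'\lambda$, and those of $f_v(\lambda)$ to $b-\delta'v$. We also require
$$\|f_v(\lambda)-f(\lambda)\|\ge\delta|\lambda-v|, \tag{2}$$
with equality when $|\lambda-v|\le100$, and with equality always in the sum variant.

In bandits we simply take $f(\lambda)=1-\delta\lambda$, $f_v(\lambda)=1-\delta v$ and $\delta'=\delta$. Typical tasks prefer level 0, while decoys are indifferent between levels.

**Labels.** Define a distribution $\nu_{u,\ell,z}$ by first drawing $j\in[r]$ uniformly. In the product variant, output $(u,(\ell,j,z_j))$. In the sum variant, output $(0,(\ell,j,z_j))$ with probability $q$ and $(u,\emptyset)$ otherwise. The labels are
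$$\pi^\star_{R_x}=\tfrac12(\nu_{0,1,x_1}+\nu_{0,2,x_2}),\qquad \pi^\star_{D_{v,\ell,z}}=\nu_{\min(v+3,J),\ell,z}.$$
Each is supported on optimal decisions of its task.

**Prior.** With probability $K^{-2}$, draw a uniform decoy. Otherwise draw a uniform typical task.

**Proposition 6.2.** *Let $(n,K)$ be admissible, and suppose*
$$G\ge10^9\log K,\qquad nq\gamma^2\ge10^9G,\qquad 1\le J\le\sqrt n. \tag{3}$$
*Then sliding DPT collapses by $J\delta'$ under the ladder prior.*

The mechanism is as follows. DPT quickly learns both secrets and stops guessing wrongly, so its wrong guesses eventually leave the window. The remaining record also fits a decoy that contains one correct secret and accepts every guess about the other. Since that decoy must match only one secret, it gains a factor $M$ in posterior odds. The posterior then selects a center near the average level in the window, and its label lies three levels further down. The resulting decline within any one window is too small to overturn the factor $M$.

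## 7 Discussion

The equivalence between DPT and PS holds on every context, but the regret guarantees also depend on how that context was selected. A suffix of the model's own history can be badly misleading. Our results show that the worst-case cost grows from polynomial to exponential to unbounded across three standard task classes. They also show that near-perfect performance within the first window does not certify performance after it.

**Limitations and future work.** The hard priors are designed and depend on $n$ and $K$. We have not optimized constants, and the fixed dimension in Theorem 2 is of order $10^{12}$. We do not claim collapse for the independent-arm or Gaussian linear priors used in [1], and we report no experiments. It remains open which natural priors are safe, and what the sharp rates are when $K\to\infty$ with $n$ fixed.

## A Omitted Proofs

### A.1 Proof of Proposition 6.1

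Let
$$\beta=16\big(P\log(2n+2)+\log(2Kn)\big),\qquad w=\sqrt{\beta/n}.$$
We prove $\mathrm{Reg}(K)/K\le CPw$. We may assume $Pw\le1$, which implies $P\le n/16$. Let $N_k(a)$ count the plays of $a$ in $W_k$.

**Lemma A.1.** *With probability at least $1-1/n$, for all $k\le K$,*
$$\sum_aN_k(a)\big(\mu_{\sigma_k}(a)-\mu_\tau(a)\big)^2\le\beta. \tag{4}$$

*Proof.* Fix $k\ge2$. From the start of $W_k$, generate observations by reading successive entries from one stack per decision, as in [15, Section 4.6]. Given $\tau$, all entries are independent, and those of stack $a$ have law $p_\tau(\cdot\mid a)$.

For a deterministic $N\in\{0,\dots,n\}^P$, let $Y^N$ consist of the first $N(a)$ entries of each stack, with empirical mean rewards $\hat\mu_N(a)$. Define the random set
$$B_N=\Big\{\sigma:\sum_aN(a)\big(\hat\mu_N(a)-\mu_\sigma(a)\big)^2>\beta/4\Big\}.$$
A centered 1-subgaussian variable $Z$ satisfies $\mathbb Ee^{Z^2/4}\le\sqrt2$. Hence $\Pr(\tau\in B_N)\le2^{P/2}e^{-\beta/16}$.

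Let $\Pi^N$ be the conditional law of $\tau$ given $Y^N$. By (1), $\Pi_k=\Pi^{N_k}$. Therefore
$$\Pr(\sigma_k\in B_{N_k})\le\sum_N\mathbb E\,\Pi^N(B_N)=\sum_N\Pr(\tau\in B_N)\le\frac1{2Kn}.$$
The last sum also bounds $\Pr(\tau\in B_{N_k})$. If neither task lies in $B_{N_k}$, the triangle inequality gives (4). Take a union bound over $k$. ∎

**The first window.** Put $\bar\Delta=\frac1n\sum_{k\le n}\Delta(a_k)$. For $k\le n$, the tasks $\sigma_k$ and $\tau$ have the same law. As in [3], this gives $\mathbb E\Delta(a_k)=\mathbb E[\mu_{\sigma_k}(a_k)-\mu_\tau(a_k)]$. Under (4), the differences on the right sum to at most
$$\sum_{k\le n}\min\{1,\sqrt{\beta/N_k(a_k)}\}\le P+2\sqrt{\beta Pn}.$$
Thus $\mathbb E\bar\Delta\le P/n+2\sqrt P\,w+1/n\le4Pw$.

**Choosing a barrier.** We use the argument behind Riesz's rising sun lemma. Let $z^*$ maximize
$$F(z)=\#\{a:\Delta(a)\le z\}-z/(6w)\qquad\text{over }z\ge4\bar\Delta.$$
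Comparison with $z=4\bar\Delta$ gives $z^*\le4\bar\Delta+6Pw$.

Call $a$ *low* if $\Delta(a)>z^*$, and list the excesses $\Delta(a)-z^*$ of the low decisions as $x_1\le x_2\le\cdots$. Since $F(z^*+x_j)\le F(z^*)$, we have $x_j\ge6jw$. By Markov's inequality, at most $n/4$ of the first $n$ plays are low.

**The barrier holds.** Assume (4). We show by induction that for $n<k\le K$, at most half the plays in $W_k$ are low.

Suppose this holds at round $k$. By Cauchy–Schwarz, the average of $\mu_{\sigma_k}$ over the other plays in $W_k$ is at least $\max\mu_\tau-z^*-\sqrt2w$. The decision $a_k$ maximizes $\mu_{\sigma_k}$. So if $a_k$ is the $j$th low decision,
$$\mu_{\sigma_k}(a_k)-\mu_\tau(a_k)\ge x_j-\sqrt2w\ge x_j/\sqrt2,$$
and (4) gives $N_k(a_k)\le2\beta/x_j^2$.

Now take an interval of at most $n$ rounds after round $n$, throughout which the claim holds. Considering the last play of the $j$th low decision in this interval shows that it is played there at most
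$$1+2\beta/x_j^2\le1+n/(18j^2) \tag{5}$$
times. These bounds sum to at most $P+\pi^2n/108<n/4$. Apply this to $W_k\cap(n,\infty)$ and add the at most $n/4$ low plays from the first window. This completes the induction.

By (5), the regret in any such interval is at most
$$nz^*+\sum_j(x_j+2\beta/x_j)\le nz^*+P+nPw/3.$$
Cover $(n,K]$ by at most $K/n$ intervals and take expectations. Adding the first window, and $K/n$ for the failure of (4), proves the proposition. ∎

### A.2 Proof of Proposition 6.2

We begin with a deterministic fact. Write $\bar u_i=\frac1n\sum_{j=1}^nu_{i-j}$.

**Lemma A.2.** *Suppose $u_i=0$ for all integers $i\le n$, and $|u_i-\bar u_i|\le5$ for all $i<k$. Then $u_{k-n},\dots,u_{k-1}$ lie within $30$ of a common number.*

*Proof.* Let $\omega_i=\sum_{j=1}^n\frac{2(n+1-j)}{n(n+1)}u_{i-j}$. Direct calculation gives
$$\omega_{i+1}-\omega_i=\frac{2(u_i-\bar u_i)}{n+1},\qquad \bar u_i-\omega_i=\sum_{j=1}^n\frac{2j-n-1}{n(n+1)}(u_{i-j}-\omega_i).$$
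The absolute values of the coefficients in the last sum total at most $\frac12$.

Let $i\le k$, and suppose $|u_{i'}-\omega_{i'}|\le20$ for all $i'<i$, which is trivial for $i\le n$. The first identity gives $|u_{i-j}-\omega_i|\le30$ for $1\le j\le n$. The second then gives $|\bar u_i-\omega_i|\le15$, so $|u_i-\omega_i|\le20$ if $i<k$. By induction, $\omega_k$ is the required number. ∎

**Notation.** Put
$$n_0=\lfloor n/10^5\rfloor,\qquad T=n\delta^2=G/2000,\qquad \Lambda=4\log K\le T/10^5,\qquad \eta=1/4000.$$
Each of $\tau,\sigma_1,\dots,\sigma_n$ has law $\mathcal T$. So the following event fails with probability at most $(n+1)K^{-2}$.

**(E0)** *The tasks $\tau,\sigma_1,\dots,\sigma_n$ are all typical.*

For the remaining probability estimates, condition only on $\tau=R_x$. Call $\tau$ and the decoys $D_{v,\ell,x_\ell}$ *right*, and all other tasks *wrong*. There are at most $K$ right tasks and at most $2M^2$ tasks in total. Every decoy $D$ satisfies
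$$G-\Lambda\le\log\big(\mathcal T(D)/\mathcal T(\tau)\big)\le G. \tag{6}$$
Call a decision *clean* if its tag is empty or of the form $(\ell,j,x_{\ell,j})$. Right tasks have clean labels and assign no penalty to clean decisions.

Let $\xi_i$ be the noise in round $i$, and define
$$\Phi_k(\sigma)=\sum_{i\in W_k}\|m_\sigma(a_i)-m_\tau(a_i)\|^2,\qquad Z_k(\sigma)=\sum_{i\in W_k}\langle\xi_i,m_\sigma(a_i)-m_\tau(a_i)\rangle.$$
The log-likelihood ratio of $\sigma$ to $\tau$ on the window is $L_k=Z_k-\Phi_k/2$. Successive conditioning shows that, for fixed $\sigma$, $k$ and $\theta\in\mathbb R$,
$$\mathbb E\exp(\theta Z_k-\theta^2\Phi_k/2)=1. \tag{7}$$

**Five further events.** Each is required for all rounds up to $K$.

**(E1)** *Every right task satisfies $|Z_k|\le\eta\Phi_k/2+\Lambda/\eta$.*

By (7) with $\theta=\pm\eta$ and a union bound, this fails with probability at most $2K^{-2}$.

**(E2)** *If $\sigma_k$ is right, then $\Pi_k(\sigma_k)\ge e^{-\Lambda}$.*

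This fails with probability at most $K^2e^{-\Lambda}=K^{-2}$.

**(E3)** *The sampled task satisfies $\Phi_k(\sigma_k)<40G$.*

By (6), $\Pi_k(\sigma)\le\min\{1,Me^{L_k(\sigma)}\}\le\sqrt M\,e^{L_k(\sigma)/2}$. Then (7) with $\theta=\frac12$ gives
$$\Pr\big(\sigma_k=\sigma,\ \Phi_k(\sigma)\ge40G\big)\le\sqrt M\,e^{-5G}.$$
Summing over tasks and rounds, (E3) fails with probability at most $1/M$.

Call round $k$ *balanced* if $\sigma_k=\tau$, or if $\sigma_k$ is a right decoy and all decisions in $W_k$ are clean. Say that round $k$ *tests* a wrong task $\sigma$ if the round is balanced, or if $\sigma$ and $\sigma_k$ are both typical.

**(E4)** *If $W_k$ contains $n_0$ consecutive rounds that test a wrong task $\sigma$, then $\Phi_k(\sigma)\ge40G$.*

Say that $a$ *exposes* $\sigma$ if $\|m_\sigma(a)-m_\tau(a)\|\ge\gamma/2$. In a given round, condition on the past and on the sampled task, but leave the index $\ell$ of a right decoy unrevealed. This determines whether the round tests $\sigma$. On a clean window, the two right decoys with a given center have equal posterior mass. Hence in a testing round, each pair $(\ell,j)$ appears in the tag with probability $q/(2r)$, and all possible tagged decisions have the same level.

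We claim that a testing round exposes $\sigma$ with conditional probability at least $q/8$.

- Suppose $\sigma=R_{x'}$, with $x'_\ell\ne x_\ell$. Every tag $(\ell,j,s)$ with $x'_{\ell,j}\ne x_{\ell,j}$ exposes $\sigma$, whatever $s$ is. There are at least $r/4$ such positions $j$.
- Suppose $\sigma=D_{v,\ell,z}$, with $z\ne x_\ell$. The round is then balanced. For each $j$ with $z_j\ne x_{\ell,j}$, consider the two possible decisions with tags $(1,j,x_{1,j})$ and $(2,j,x_{2,j})$. Their vectors $m_\sigma-m_\tau$ are at distance $g(x_{\ell,j},z_j)\ge\gamma$, so one of them exposes $\sigma$. Again there are at least $r/4$ such positions.

Thus the indicator that a round either exposes $\sigma$ or does not test it has conditional mean at least $q/8$. By the Chernoff bound, $n_0$ consecutive indicators sum to at least $n_0q/16$, except with probability $e^{-n_0q/64}$. If all those rounds test $\sigma$, they contribute at least $n_0q\gamma^2/64\ge78G$ to $\Phi_k(\sigma)$, by (3). A union bound shows that (E4) fails with probability at most $2M^2Ke^{-78G}\le1/M$.

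**(E5)** *In the sum variant, any $n$ consecutive rounds contain at most $3qn$ tagged decisions.*

Each decision is tagged with conditional probability exactly $q$. So this fails with probability at most $Ke^{-qn}\le1/M$.

Together, (E0)–(E5) hold with probability at least $1-1/n$. We assume them from now on.

**Step 1: DPT learns the task and never again samples a wrong one.** By (E0), rounds $1,\dots,n_0$ test every wrong typical task. By (E0), (E3) and (E4), $\sigma_k=\tau$ for $n_0<k\le n$. This proves the first part of collapse.

Let $k>n$, and suppose $\sigma_i$ is right for all $n_0<i<k$. The decisions in those rounds are clean. Therefore every round in $(n_0,n]$ or $(n+n_0,k)$ is balanced. These two intervals contain at least $n-2n_0$ rounds of $W_k$, so $W_k$ contains $n_0$ consecutive balanced rounds. By (E3) and (E4), $\sigma_k$ is right. By induction, every sampled task after round $n_0$ is right.

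**Step 2: Levels stay small while the failures are evicted.** Let $n<k\le n+n_0$, and call these rounds *transitional*. If $\sigma_k=\tau$, the level played is $0$. Otherwise $\sigma_k$ is a right decoy with some center $v$. By (E2) and (6), $L_k(\sigma_k)\ge-G-\Lambda$. By (E1),
$$\Phi_k(\sigma_k)\le\frac{2(G+\Lambda+\Lambda/\eta)}{1-\eta}\le4002\,T.$$
The window contains at least $n/2$ clean decisions of level $0$, so (2) gives $\Phi_k(\sigma_k)\ge Tv^2/2$. Hence $v<90$, and the level played is at most $100$.

**Step 3: Decoys take over.** Set $u_i=0$ for $i\le n+n_0$. We show inductively that for $k>n+n_0$, the task $\sigma_k$ is a right decoy whose center $v_k$ satisfies $|v_k-\bar u_k|\le2$. We then set $u_k=\min(v_k+3,J)$, so that
$$\bar u_k\le\min(\bar u_k+1,J)\le u_k\le\bar u_k+5. \tag{8}$$

Assume this before round $k$. By Lemma A.2, the values $u_i$ for $i\in W_k$ lie within $30$ of a common number.

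Let $\lambda_i$ be the level actually played. Within $W_k$, it can differ from $u_i$ in only two cases. In a transitional round the difference is at most $100$, and in a tagged round of the sum variant it is at most $J$. Hence
$$\sum_{i\in W_k}(\lambda_i-u_i)^2\le10^4n_0+n/8\le n/4,$$
where we used (E5) and $qJ^2\le1/24$ in the sum variant. The mean $\bar\lambda$ and variance $V$ of the levels in $W_k$ therefore satisfy
$$|\bar\lambda-\bar u_k|\le\tfrac12,\qquad V\le30.5^2.$$

All decisions in $W_k$ are clean. By (2), a right decoy with center $v$ has
$$\Phi_k\ge T\big(V+(v-\bar\lambda)^2\big). \tag{9}$$
Let $D^\circ$ be a right decoy whose center is an integer nearest to $\bar\lambda$. We claim that (9) is an equality for $D^\circ$.

This is immediate in the sum variant. In the product variant, it suffices that the levels in $W_k$ lie within $100$ of one another. If $W_k$ has no transitional round, then $\lambda_i=u_i$ throughout, and this holds. If it has one, then some $u_i$ in the window is $0$. All of them are then at most $60$, so all the $\lambda_i$ lie in $[0,100]$.

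It follows that $\Phi^\circ:=\Phi_k(D^\circ)\le1000T$. By (E1) and (6),
$$\log\frac{\Pi_k(D^\circ)}{\Pi_k(\tau)}\ge G-\Lambda-501T>\Lambda.$$
So (E2) rules out $\sigma_k=\tau$, and $\sigma_k$ is a right decoy.

Decoys have equal prior mass, so (E2) also gives $L_k(\sigma_k)\ge L_k(D^\circ)-\Lambda$. Applying (E1) to both tasks yields
$$(1-\eta)\big(\Phi_k(\sigma_k)-\Phi^\circ\big)\le2\eta\Phi^\circ+4\Lambda/\eta+2\Lambda\le0.7\,T.$$
On the other hand, (9) and its equality case give
$$\Phi_k(\sigma_k)-\Phi^\circ\ge T\big((v_k-\bar\lambda)^2-\tfrac14\big).$$
Thus $|v_k-\bar\lambda|\le1$ and $|v_k-\bar u_k|\le2$, completing the induction.

**Step 4: Descent.** By (8) and induction on $j\ge1$,
$$u_k\ge\min(j,J)\qquad\text{for }k>n+n_0+(j-1)n.$$
Since $J\le\sqrt n$, we have $u_k=J$ for all $k>2n^{3/2}$. In the product variant, every such round plays level $J$. In the sum variant, all but $3qn\le0.012n$ of any $n$ consecutive such rounds do. A clean decision of level $J$ has gap $J\delta'$. ∎

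### A.3 Proofs of Theorems 1–3

Theorem 1(a) is Proposition 6.1 with $P=A$. For Theorem 3(a), take $P=A^S$ and divide the return by $2H$. The result is a variable in $[0,\frac12]$ plus Gaussian noise of variance $1/(4H)$, so it is 1-subgaussian and the proposition applies.

For the lower bounds we use greedy Gilbert–Varshamov codes. Let $Q=|\Sigma|$. The fraction of words at distance less than $r/4$ from a given word is at most $e^{-r/8}$ if $Q=2$, by Hoeffding's inequality. It is at most $2^rQ^{-3r/4}\le Q^{-r/4}$ if $Q\ge4$. In both cases there is a code $\mathcal X$ with
$$\tfrac18r\log Q\le G\le r\log Q.$$

**Proof of Theorem 1(b).** Use the sum variant with $\Sigma=\{0,1\}$, $g(s,s')=\frac12\mathbf 1\{s\ne s'\}$ and $\gamma=\frac12$. Set
$$r=\Big\lfloor\min\Big\{\frac A8,\frac n{10^{12}}\Big\}\Big\rfloor,\qquad q=\frac{4\cdot10^9G}{n},\qquad J=\Big\lfloor\min\Big\{\frac A4,\sqrt{\frac n{10^{11}G}}\Big\}\Big\rfloor.$$
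Since $G\le r$, we have $q\le1/250$ and $J\ge1$. Also $qJ^2\le1/25$ and $nq\gamma^2=10^9G$. The rest of (3) follows from $A\ge C\log K$ and admissibility.

The construction uses $4r+J+1\le A$ arms, all with means in $[0,1]$. Give any remaining arms mean $\frac14$ in every task, so they are never played. Finally, $G\ge c\min(A,n)$ gives
$$J\delta\ge c\min\{A\sqrt{G/n},1\}\ge c'\min\{A^{3/2}/\sqrt n,1\}.$$
Apply Proposition 6.2. ∎

**Proof of Theorem 2.** Use the product variant. Let $t=\lfloor\frac1{10}\log_3n\rfloor$. Let $\Sigma$ be the progression-free set of integers in $[0,3^t)$ whose ternary digits are all $0$ or $1$ [16], so $Q=2^t$. Set $g(s,s')=(s-s')^2/(2\cdot9^t)$.

Adding two elements of $\Sigma$ involves no carries, so $s'+s''=2s$ forces $s'=s''$. Hence for $s'\ne s''$,
$$|g(s,s')-g(s,s'')|=\frac{|s'-s''|\,|s'+s''-2s|}{2\cdot9^t}\ge\gamma:=\frac1{2\cdot9^t}\ge\frac{n^{-1/5}}2.$$

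Take $r=\lceil8\cdot10^9\log K/\log Q\rceil$ and $J=\lfloor1/(4\delta)\rfloor$. Then $10^9\log K\le G=O(\sqrt n)$, while $n\gamma^2\ge n^{3/5}/4$. For large $n$, conditions (3) hold and $\frac15\le J\delta\le\frac14$.

The feature vector of $(\lambda,(\ell,j,s))$ starts with $(1,\lambda/J,\lambda^2/J^2)$ and continues with $2r$ slots of three coordinates each. Slot $(\ell,j)$ holds $(1,s/3^t,s^2/9^t)$, and the other slots are zero. Expanding the square in $g$ shows that every task's mean is linear in these features, with coefficients in $[-1,1]$. The dimension is $3+6r=O(\log K/\log n)$, and there are $2rQ(J+1)\le n^2$ arms. Apply Proposition 6.2. ∎

**Proof of Theorem 3(b).** Use the product variant with the binary alphabet and penalty from Theorem 1(b). Let $r$ be the least power of two that is at least $2\cdot10^{10}\log K$.

Let $h$ be the largest positive integer with $2^{h+7}\delta\sqrt h\le\frac14$, which exists for large $n$. Put $J=2^{h+7}-1$ and $\delta'=\delta\sqrt h$. Then (3) holds, and maximality of $h$ gives
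$$\frac14>J\delta'\ge\frac{255}{256}\cdot\frac1{8\sqrt2}>\frac1{12}.$$
Write each level as $\lambda=\rho+\sum_{j=1}^{h-1}2^{j+7}b_j$, with $0\le\rho<256$ and $b_j\in\{0,1\}$.

*Transitions.* An episode has three parts.

1. A binary tree of depth $\log_2(4r)$ selects the tag. All its final actions lead to the same state.
2. A binary tree of depth $8$ selects $\rho$.
3. The learner visits states $(\rho,1),\dots,(\rho,h-1)$ in order, choosing the digit $b_j$ at state $(\rho,j)$.

Paths correspond exactly to decisions $(\lambda,\kappa)$. We have $S=O(r+h)=O(\log K)$ and $H=O(\log r+h)=O(\log n)$.

*Rewards.* The last step of the first tree has mean $1$ minus the task's tag penalty. Call the last step of the second tree and the $h-1$ digit steps the *level steps*. All other steps have mean $\frac12$.

In a typical task, the level steps have means $\frac12-\delta'\rho$ and $\frac12-2^{j+7}\delta'b_j$ for $1\le j<h$. So the coordinates of $f(\lambda)$ sum to $b-\delta'\lambda$ for a constant $b$.

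In a decoy with center $v$, let $\lambda_\rho$ be a level nearest to $v$ among those congruent to $\rho$ modulo $256$. On branch $\rho$, whatever digits are chosen, give each level step the mean it has in a typical task along the path to $\lambda_\rho$, plus $\delta'(\lambda_\rho-v)/h$. Then the coordinates of $f_v(\lambda)$ sum to $b-\delta'v$. All means depend only on the current state and action, and lie in $(0,1]$.

*Verification of (2).* The vector $f_v(\lambda)-f(\lambda)$ is supported on $h$ coordinates, which sum to $\delta'(\lambda-v)$. By Cauchy–Schwarz, its norm is at least $\delta|\lambda-v|$. If $|\lambda-v|\le100$, then $\lambda=\lambda_\rho$, so these coordinates are all equal and equality holds.

Extend each label path to an optimal deterministic policy and apply Proposition 6.2. ∎

### A.4 Ties are not essential

The constructions have several optimal decisions per task. To remove these ties, split each task into one copy per label and perturb each copy by a small $\zeta>0$.

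- In a multi-armed bandit, subtract $\zeta$ from every arm except the label.
- In an MDP, subtract $\zeta$ from every action that the label policy does not take.
- In the linear bandit with label $(\lambda^*,(\ell^*,j^*,s^*))$, subtract $\zeta[(\lambda-\lambda^*)^2+1-I+I(s-s^*)^2]$, where $I$ indicates slot $(\ell^*,j^*)$. This expression is linear in the features.

Each label is now uniquely optimal. The prior is finitely supported and the likelihoods are Gaussian, so the law of the first $K$ rounds is continuous in $\zeta$ in total variation. The lower bounds therefore persist, with arbitrarily small changes to the stated gaps, norms and probabilities.
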